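\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mpr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vecb}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normf}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of perfect classification by spectral clustering\\ for group structure estimation in panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the individuals in a panel fall into unknown groups with common coefficients. Yu, Gu and Volgushev estimate the groups by spectral clustering of variance-weighted differences between individual estimates. Their main result is a non-asymptotic condition for perfect classification, from which consistency follows. We give a short, self-contained proof. The spectral projection is compared directly with the projection onto the weighted group indicators, and one triangle inequality then handles both row normalization and $k$-means. The argument needs no auxiliary Laplacian, Cheeger inequality, matrix perturbation theorem or alignment of eigenvectors. It also relaxes the original condition by a factor of at least sixteen.
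\end{abstract}

\section{Introduction}

Latent groups are a parsimonious way to let covariate effects differ across the individuals in a panel. \citet{YGV}, henceforth YGV, estimate such groups by fitting a model to each individual, weighting the differences between the estimates by their precision, and passing the result to the spectral clustering algorithm of \citet{NJW}. Their main theorem (Theorem~3.1 there) is a deterministic condition on the similarity matrix under which every individual is classified correctly. Their consistency result (Theorem~3.2 there) and its applications to logistic and quantile regression rest on it.

Earlier analyses of spectral clustering mostly take one of three routes. The first treats the observed matrix as a perturbation of an ideal one and applies a version of the theorem of \citet{DK}; see \citet{NJW}, \citet{RCY}, \citet{LR} and \citet{vDD}. YGV follow this route, and theirs is the only proof of their theorem that we know. They build a second, block-diagonal Laplacian and find its null space. They then bound its distance from the observed Laplacian, which takes some work because the two are normalized by different degree matrices. Cheeger's inequality gives an eigengap, the perturbation theorem of \citet{YWS} aligns the two sets of eigenvectors, and separate arguments treat row normalization and $k$-means.

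A second route expands the group indicators in the eigenvectors of the observed Laplacian. This leads to the structure theorem of \citet{PSZ}, for which \citet{MS} found a very short proof. In the latter paper, four further lemmas show that the approximate cluster centers are separated. The results concern a different scaling of the rows, and the bound on the squared error is linear in the between-group similarity, whereas the threshold of YGV comes from a quadratic bound. A third route controls the eigenvectors row by row, as in \citet{BDS} for the unnormalized Laplacian and \citet{LPZZ} for multi-kernel clustering. It gives finer information at the price of heavier perturbation theory.

This paper proves the theorem of YGV in two steps. The first, in the spirit of the second route, bounds the distance between two projection matrices. The rows of one are an isometric copy of the spectral embedding. The rows of the other point in exactly orthogonal directions, one for each group. There is thus no rotation to construct and no separation of centers to prove. The second step observes that row normalization and $k$-means are both nearest-point maps, so each at most doubles the error. The spectral theorem for symmetric matrices is the deepest fact we use. The individual inequalities are classical, and Remark~\ref{rem:credit} gives their sources. Our contribution is to arrange them so that the remaining machinery is not needed.

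Section~\ref{sec:setting} recalls the setting and the algorithm. Section~\ref{sec:theory} states the results and compares the proofs, and Section~\ref{sec:conclusion} concludes. Complete proofs appear in the supplementary material that follows the references.

\section{Setting and methodology}\label{sec:setting}

\subsection{General setting}

The individuals $1,\dots,n$ are partitioned into $G$ non-empty groups $I_1^*,\dots,I_G^*$, with $G$ known. Individual $i\in I_k^*$ has coefficient vector $\vecb_i=\vecb_k^*\in\R^p$, and $\vecb_1^*,\dots,\vecb_G^*$ are distinct. Write
\[
n_k:=|I_k^*|,\qquad n_{\min}:=\min_k n_k,\qquad n_{\max}:=\max_k n_k .
\]
From $T$ periods of data one computes estimates $\hat\vecb_i$ and positive definite matrices $\hat\Sigma_{i,j}=\hat\Sigma_{j,i}$, the latter describing the uncertainty in $\hat\vecb_i-\hat\vecb_j$. The dissimilarity of two individuals $i\ne j$ is
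\[
\hat V_{ij}:=\big\|\hat\Sigma_{i,j}^{-1/2}(\hat\vecb_i-\hat\vecb_j)\big\|_2 .
\]

\subsection{The clustering procedure}

Algorithm~\ref{alg} is the procedure studied by YGV. As in their proof, $k$-means refers to a global minimizer of the objective; approximate minimizers are covered in Remark~\ref{rem:approx}. \emph{Perfect classification} means that the clusters returned are $I_1^*,\dots,I_G^*$ in some order. Our results hold for every choice of eigenvectors and minimizers, and however ties are broken.

\begin{algorithm}[ht]
\caption{Spectral clustering}\label{alg}
\begin{algorithmic}[1]
\State Set $\hat A_{ij}:=e^{-\hat V_{ij}}$ for $i\ne j$, and $\hat A_{ii}:=1$.
\State Set $d_i:=\sum_j\hat A_{ij}$, $\hat D:=\diag(d_1,\dots,d_n)$ and $\hat L:=\hat D^{-1/2}(\hat D-\hat A)\hat D^{-1/2}$.
\State Let the columns of $\hat Z\in\R^{n\times G}$ be orthonormal eigenvectors of $\hat L$ for its $G$ smallest eigenvalues. Divide each row of $\hat Z$ by its length to obtain $\hat U$.
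\State Choose $G$ centers, and assign each row of $\hat U$ to one of them, so as to minimize the sum of squared distances from rows to their centers. Return the resulting clusters.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{A non-asymptotic condition for perfect classification}

Let $A_{0,\min}$ and $A_{0,\max}$ be the smallest and largest value of $\hat A_{ij}$ over $i,j$ in the same group. Let $A_{1,\max}$ be the largest value over $i,j$ in different groups, or zero if $G=1$. We include the pairs $i=j$, as the degree bounds of YGV require. Remark~\ref{rem:diag} shows that the theorem also holds if they are excluded.

\begin{theorem}\label{th:main}
Algorithm~\ref{alg} is well defined and achieves perfect classification whenever
\begin{equation}\label{eq:new}
\frac{A_{1,\max}}{A_{0,\min}}\sqrt{\frac{A_{0,\max}^3}{A_{0,\min}^3}}
<2^{-4.5}\,\frac{n_{\min}}{n\sqrt{G\,n_{\max}}} .
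\end{equation}
In particular, this is so under the condition of Theorem~3.1 of YGV,
\begin{equation}\label{eq:old}
\frac{A_{1,\max}}{A_{0,\min}}\sqrt{\frac{A_{0,\max}^3}{A_{0,\min}^3}}
\le 2^{-8.5}(nG)^{-1/2}\sqrt{\frac{n_{\min}^3}{n\,n_{\max}^2}} .
\end{equation}
\end{theorem}

The second statement follows from the first because the right side of \eqref{eq:new} is $16\sqrt{n_{\max}/n_{\min}}$ times that of \eqref{eq:old}. The gain is therefore largest for unbalanced groups. The theorem is deterministic and places no other restriction on the number or sizes of the groups.

\begin{remark}\label{rem:credit}
The Frobenius distance between the two projections in our proof was used as a clustering criterion by \citet{BJ}. Describing the normalized embedding without reference to a basis of eigenvectors goes back at least to \citet{SLH}. Expanding the weighted indicators in an eigenbasis is the method of \citet{PSZ} and \citet{MS}. Where they use the quadratic form $y^\top\hat Ly$ of an indicator $y$, we use the residual $\|\hat Ly\|_2$. For a fixed number of equal groups and bounded $A_{0,\max}/A_{0,\min}$, this lets $A_{1,\max}/A_{0,\min}$ be of order $n^{-1/2}$ instead of $n^{-1}$. The resulting inequality \eqref{eq:gap} is the elementary one-vector form of the residual bound of \citet{DK}, and we derive it directly. Factor-two bounds for $k$-means and for row normalization are familiar from \citet{RCY} and \citet{LR}.
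\end{remark}

\begin{remark}
Three passages in the proof of YGV need further justification. In their Step~3, Cheeger's inequality yields the eigengap $(A_{0,\min}/A_{0,\max})^2/8$, but the first power of the ratio is stated and used. Their Step~4 takes the within-group degrees to be constant on each group, which need not hold. Their Step~5 infers that the true partition is optimal for $k$-means because all distances within groups are smaller than all distances between groups. That property alone is not enough: if one group has eight points at $0$ and eight at $1$, and the other is a single point at $3$, the true partition has cost $4$ and another has cost $32/9$. Our proof uses none of these passages and shows that the theorem is correct as stated.
\end{remark}

\subsection{Consistency under high-level conditions}

We next recover the asymptotic result of YGV under their assumptions. Limits are taken as $T\to\infty$. The numbers $n$ and $G$, the groups and the coefficients may all vary with $T$.

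\begin{assumption}\label{asm:est}
The error $a_{n,T}:=\max_i\|\hat\vecb_i-\vecb_i\|_2$ is $o_\mpr(1)$.
\end{assumption}

\begin{assumption}\label{asm:cov}
For some sequence $b_T\to\infty$ and symmetric matrices $\Sigma_{i,j}$, we have $\max_{i\ne j}\|b_T\hat\Sigma_{i,j}-\Sigma_{i,j}\|_2=o_\mpr(1)$ in spectral norm. The eigenvalues of all $\Sigma_{i,j}$ lie between two fixed constants $0<m\le M<\infty$.
\end{assumption}

\begin{theorem}\label{th:cons}
Let Assumptions~\ref{asm:est} and~\ref{asm:cov} hold, and put $\Delta_{\min}:=\min_{k\ne\ell}\|\vecb_k^*-\vecb_\ell^*\|_2$. If $n\ge3$, $a_{n,T}=o_\mpr(\Delta_{\min})$ and $\log n=o(b_T^{1/2}\Delta_{\min})$, then the probability of perfect classification tends to one.
\end{theorem}

Since the assumptions are unchanged, the theorem applies to every model for which they have been verified. We do not revisit those verifications, or the local analysis with which YGV motivate their weights.

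\section{Conclusion}\label{sec:conclusion}

The perfect classification theorem of YGV follows from one comparison of projection matrices and two uses of the triangle inequality. The same argument gives a weaker sufficient condition and tolerates approximate solutions of the $k$-means problem. We do not claim that \eqref{eq:new} is sharp. It makes the total squared error over all $n$ rows smaller than a constant, and a row-by-row analysis may well require less.

\begin{thebibliography}{99}

\bibitem[Bach and Jordan(2003)]{BJ}
Bach, F.~R. and M.~I. Jordan (2003). Learning spectral clustering. In \emph{Advances in Neural Information Processing Systems 16}, 305--312.

\bibitem[Boedihardjo et~al.(2020)]{BDS}
Boedihardjo, M., S.~Deng, and T.~Strohmer (2020). A performance guarantee for spectral clustering. arXiv:2007.05627.

\bibitem[Davis and Kahan(1970)]{DK}
Davis, C. and W.~M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7, 1--46.

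\bibitem[Lei and Rinaldo(2015)]{LR}
Lei, J. and A.~Rinaldo (2015). Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics} 43, 215--237.

\bibitem[Lin et~al.(2026)]{LPZZ}
Lin, Z., G.~Pan, Z.~Zhang, and Y.~Zhou (2026). Multi-kernel spectral clustering: Entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704.

\bibitem[Macgregor and Sun(2022)]{MS}
Macgregor, P. and H.~Sun (2022). A tighter analysis of spectral clustering, and beyond. In \emph{International Conference on Machine Learning}. arXiv:2208.01724.

\bibitem[Ng et~al.(2002)]{NJW}
Ng, A.~Y., M.~I. Jordan, and Y.~Weiss (2002). On spectral clustering: Analysis and an algorithm. In \emph{Advances in Neural Information Processing Systems 14}, 849--856.

\bibitem[Peng et~al.(2017)]{PSZ}
Peng, R., H.~Sun, and L.~Zanetti (2017). Partitioning well-clustered graphs: Spectral clustering works! \emph{SIAM Journal on Computing} 46, 710--743.

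\bibitem[Rohe et~al.(2011)]{RCY}
Rohe, K., S.~Chatterjee, and B.~Yu (2011). Spectral clustering and the high-dimensional stochastic blockmodel. \emph{Annals of Statistics} 39, 1878--1915.

\bibitem[Scott and Longuet-Higgins(1990)]{SLH}
Scott, G.~L. and H.~C. Longuet-Higgins (1990). Feature grouping by `relocalisation' of eigenvectors of the proximity matrix. In \emph{Proceedings of the British Machine Vision Conference}, 20.1--20.6.

\bibitem[van Delft and Dette(2021)]{vDD}
van Delft, A. and H.~Dette (2021). A similarity measure for second order properties of non-stationary functional time series with applications to clustering and testing. \emph{Bernoulli} 27, 469--501.

\bibitem[Yu, Gu and Volgushev(2022)]{YGV}
Yu, L., J.~Gu, and S.~Volgushev (2022). Spectral clustering with variance information for group structure estimation in panel data. arXiv:2201.01793.

\bibitem[Yu, Wang and Samworth(2015)]{YWS}
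Yu, Y., T.~Wang, and R.~J. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.

\end{thebibliography}

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}

\subsection{Notation}

We write $\normf{\cdot}$ for the Frobenius norm and $\one_k\in\R^n$ for the indicator vector of $I_k^*$. Put
\[
v_k:=\sum_{i\in I_k^*}d_i,\qquad
y_k:=v_k^{-1/2}\hat D^{1/2}\one_k,\qquad
Q:=\sum_{k=1}^G y_ky_k^\top,\qquad
P:=\hat Z\hat Z^\top .
\]
The $y_k$ are unit vectors with disjoint supports, so both $P$ and $Q$ are orthogonal projections of rank $G$.

\subsection{Proof of the non-asymptotic result (Theorem~\ref{th:main})}

Define
\[
\eps:=\frac{nA_{1,\max}}{n_{\min}A_{0,\min}},\qquad \gamma:=\frac{A_{0,\min}}{2A_{0,\max}} .
\]
After squaring, \eqref{eq:new} reads $64\,G\,n_{\max}\,\eps^2<\gamma^3$. In particular $\eps<1$. For $i\in I_k^*$ let $t_i:=\sum_{j\notin I_k^*}\hat A_{ij}$. Then $t_i\le nA_{1,\max}\le\eps\,n_kA_{0,\min}$, and so $n_kA_{0,\min}\le d_i\le2n_kA_{0,\max}$. Hence
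\begin{equation}\label{eq:deg}
\text{(a) }\ \gamma d_i\le n_kA_{0,\min},\qquad
\text{(b) }\ t_i\le\eps d_i,\qquad
\text{(c) }\ d_i/v_k\ge\gamma/n_{\max}
\qquad(i\in I_k^*).
\end{equation}

\medskip
\noindent\textbf{Step 1:} \textit{The two projections are close.}

\begin{lemma}\label{lem}
We have $\normf{P-Q}^2\le4G\eps^2/\gamma^2$.
\end{lemma}

\begin{proof}
If $n=G$, then $P=Q=I$. Otherwise, extend the columns of $\hat Z$ to an orthonormal eigenbasis of $\hat L$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The span of the first $G+1$ basis vectors contains a unit vector $x=\hat D^{1/2}f$ such that $f$ sums to zero over each group, since these are only $G$ linear constraints. Dropping the pairs in different groups and using (\ref{eq:deg}a), we get
\[
\lambda_{G+1}\ge x^\top\hat Lx=\sum_{i<j}\hat A_{ij}(f_i-f_j)^2
\ge A_{0,\min}\sum_k n_k\sum_{i\in I_k^*}f_i^2
\ge\gamma\sum_i d_if_i^2=\gamma .
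\]
Here we used that $\sum_{i<j}(f_i-f_j)^2=n_k\sum_if_i^2$ for $n_k$ numbers with sum zero. Expanding any $y\in\R^n$ in the eigenbasis now gives
\begin{equation}\label{eq:gap}
\gamma\|(I-P)y\|_2\le\|\hat Ly\|_2 .
\end{equation}

Fix $k$ and let $h:=(\hat D-\hat A)\one_k$. Then $h_i=t_i$ for $i\in I_k^*$ and $-t_i\le h_i\le0$ for $i\notin I_k^*$. The entries of $h$ sum to zero because $\hat A$ is symmetric. Applying (\ref{eq:deg}b) twice,
\[
\|\hat Ly_k\|_2^2=\frac1{v_k}\sum_i\frac{h_i^2}{d_i}
\le\frac{\eps}{v_k}\sum_i|h_i|
=\frac{2\eps}{v_k}\sum_{i\in I_k^*}t_i\le2\eps^2 .
\]
Together with \eqref{eq:gap}, this yields
\[
\normf{P-Q}^2=2G-2\tr(PQ)=2\sum_k\|(I-P)y_k\|_2^2\le4G\eps^2/\gamma^2 .\qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Step 2:} \textit{Row normalization and $k$-means each at most double the error.}

Let $Y$ be the $n\times n$ matrix whose $i$th row is $y_k^\top$ for $i\in I_k^*$. Then $Q=WY$, where $W$ is diagonal with $W_{ii}=\sqrt{d_i/v_k}$ for $i\in I_k^*$. By (\ref{eq:deg}c) and Lemma~\ref{lem}, the matrix $X_0:=W^{-1}P$ satisfies
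\begin{equation}\label{eq:X0}
\normf{X_0-Y}\le2\sqrt{G\,n_{\max}\,\eps^2/\gamma^3}<\tfrac14 .
\end{equation}
We use the triangle inequality in the form
\begin{equation}\label{eq:double}
\normf{X'-X}\le\normf{Y-X}\quad\Longrightarrow\quad\normf{X'-Y}\le2\normf{X-Y} .
\end{equation}

The rows of $Y$ have length one. By \eqref{eq:X0}, no row of $X_0=W^{-1}\hat Z\hat Z^\top$ vanishes, so $\hat U$ is well defined. Right multiplication by $\hat Z^\top$ preserves the lengths of rows, and therefore normalizing the rows of $X_0$ gives $X_1:=\hat U\hat Z^\top$. This is the matrix with unit rows that is nearest to $X_0$. Hence \eqref{eq:double} gives $\normf{X_1-Y}<\frac12$.

Let the $i$th row of $\hat C\in\R^{n\times G}$ be the center to which $i$ is assigned, and put $X_2:=\hat C\hat Z^\top$. The matrix $Y\hat Z$ has at most $G$ distinct rows, so it is a competitor in the $k$-means problem. Thus
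\begin{equation}\label{eq:km}
\normf{X_2-X_1}=\normf{\hat C-\hat U}\le\normf{Y\hat Z-\hat U}=\normf{(Y-X_1)\hat Z}\le\normf{Y-X_1},
\end{equation}
and \eqref{eq:double} gives $\normf{X_2-Y}<1$.

If $i\in I_k^*$ and $j\in I_\ell^*$ with $k\ne\ell$ were in the same cluster, rows $i$ and $j$ of $X_2$ would equal the same vector $x^\top$. We would then have
\[
1>\|x-y_k\|_2^2+\|x-y_\ell\|_2^2\ge\tfrac12\|y_k-y_\ell\|_2^2=1,
\]
which is impossible. So each cluster lies inside one group. Since at most $G$ clusters cover the $G$ non-empty groups, the clusters are exactly the groups. \hfill$\Box$

\subsection{Proof of the consistency result (Theorem~\ref{th:cons})}

This deduction is essentially that of YGV. Assume $G\ge2$, since $G=1$ is trivial. With probability tending to one, the eigenvalues of all $b_T\hat\Sigma_{i,j}$, $i\neq j$, lie in $[m/2,2M]$. On this event, with $c_1:=(2M)^{-1/2}$ and $c_2:=(m/2)^{-1/2}$,
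\[
A_{1,\max}\le\exp\big\{-c_1b_T^{1/2}(\Delta_{\min}-2a_{n,T})\big\},\qquad
A_{0,\min}\ge\exp\big\{-2c_2b_T^{1/2}a_{n,T}\big\}.
\]
Since $A_{0,\max}\le1\le n_{\min}$ and $G\,n_{\max}\le n^2$, condition \eqref{eq:new} holds if $2^9n^4A_{1,\max}^2/A_{0,\min}^5<1$. The logarithm of the left side is at most
\[
9\log2+4\log n-b_T^{1/2}\big\{2c_1\Delta_{\min}-(4c_1+10c_2)a_{n,T}\big\}
=-b_T^{1/2}\Delta_{\min}\{2c_1+o_\mpr(1)\},
\]
where the constant is absorbed because $\log n\ge1$. This is negative with probability tending to one, and Theorem~\ref{th:main} applies. \hfill$\Box$

\subsection{Two variants}

The following remarks are not used in the proofs above.

\begin{remark}[Approximate $k$-means]\label{rem:approx}
Suppose that the last step of Algorithm~\ref{alg} attains at most $\kappa$ times the minimal objective. Then \eqref{eq:km} gains a factor $\sqrt\kappa$, so $\normf{X_2-Y}\le2(1+\sqrt\kappa)\normf{X_0-Y}$. Under the original condition \eqref{eq:old}, the middle term of \eqref{eq:X0} is at most $1/64$. That condition therefore guarantees perfect classification for every $\kappa<31^2$.
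\end{remark}

\begin{remark}[Excluding the diagonal]\label{rem:diag}
Suppose that $n>G$ and that $A_{0,\min}$ and $A_{0,\max}$ are taken over pairs $i\ne j$ only. Define $\eps$ and $\gamma$ by the same formulas, and put
\[
s:=1-A_{0,\max}\ge0,\qquad\theta:=\frac{n_{\min}A_{0,\min}}{s+n_{\min}A_{0,\min}} .
\]
Under \eqref{eq:new}, each $i\in I_k^*$ satisfies $t_i\le\eps\,n_{\min}A_{0,\min}$ and
\[
s+n_kA_{0,\min}\le d_i\le s+2n_kA_{0,\max}\le(s+n_kA_{0,\min})/\gamma .
\]
Thus (\ref{eq:deg}c) is unchanged, while (\ref{eq:deg}a) and (\ref{eq:deg}b) hold with $\theta\gamma$ and $\theta\eps$ in place of $\gamma$ and $\eps$. The proof of Lemma~\ref{lem} uses $\hat A_{ij}\ge A_{0,\min}$ only for distinct members of a group, and its bound depends only on the ratio $\eps/\gamma$. So the lemma, Step~2 and Theorem~\ref{th:main} remain valid.
\end{remark}

\end{document}
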